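# The Price of Non-Conflicting Cross-Gradient Aggregation for Decentralized Learning from IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cross-Gradient Aggregation (*CGA*), each agent collects stochastic gradients of its model from its neighbors and steps along a direction that conflicts with none of them. The known $\mathcal O(1/\sqrt{NK})$ guarantee, for $N$ agents and $K$ iterations, assumes that the correction needed to remove conflicts vanishes as $K$ grows. We study what is achievable without that assumption, for smooth non-convex objectives with IID data and bounded variance.

Let $n$ be one plus the minimum degree of the graph, and let $M$ agents have minimum degree. Consider non-conflicting methods whose direction lies in the span of the received gradients and is no longer than the longest of them. On every connected graph, for a fixed mini-batch size and large $K$, their best worst-case mean squared gradient norm is $\Theta((MK)^{-1/(n+1)})$. On a ring this is $(NK)^{-1/4}$. The rate is attained by a new memoryless aggregator built from a product of positive parts. For the same class, no choice of batch size gives more than an $\mathcal O(N^{1/n})$ speedup.

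We also prove a lower bound of order $(NK)^{-1/n}$ without the span and length conditions. Finally, on regular graphs and with small step sizes, the projection used by *CGA* can have an error floor that grows with the degree.

## 1 Introduction

Decentralized learning trains a model on a network of agents that communicate only with their neighbors. Esfandiari et al. (2021) proposed that each agent ask its neighbors for *cross-gradients*, which are gradients of its own model on their data. Their algorithm, *CGA*, then solves the quadratic program (QP) of Lopez-Paz and Ranzato (2017). The QP returns a direction having a nonnegative inner product with every received gradient. Since these gradients come from mini-batches, the constraint lets any single noisy sample veto a step. This paper measures the cost of that veto.

**Table 1.** Worst-case mean squared gradient norm for IID data, fixed batch size and large $K$. Smoothness, variance and initial gap are set to one. "Bounded span" is Definition 2.

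| Methods | Bound | Source |
|---|---|---|
| Decentralized SGD | $\mathcal O((NK)^{-1/2})$ | Lian et al. (2017) |
| *CGA*, assuming a vanishing QP correction | $\mathcal O((NK)^{-1/2})$ | Esfandiari et al. (2021) |
| *ProdCGA* (ours) | $\mathcal O((MK)^{-1/(n+1)})$ | Theorem 1 |
| Non-conflicting, bounded span | $\Omega((MK)^{-1/(n+1)})$ | Corollary 1 |
| All non-conflicting methods | $\Omega((NK)^{-1/n})$ | Theorem 3 |
| *CGA*, regular graph, small step size | $\Omega(1)$ | Theorem 4 |

**Decentralized learning:** For large $K$, decentralized SGD has rate $1/\sqrt{NK}$ on every connected graph (Lian et al., 2017; Koloskova et al., 2020). This rate is optimal (Arjevani et al., 2023; Lu and De Sa, 2021; Yuan et al., 2022), and the topology affects only lower-order terms. Esfandiari et al. obtain the same rate for *CGA* under an extra hypothesis: the mean squared distance between the QP output and the self-gradient is $\mathcal O(1/K)$. Aketi et al. (2022) average cross-gradients linearly and so give up the constraint.

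**Handling gradient conflict:** Directions that conflict with no gradient are central to multi-objective optimization, for instance in MGDA (Désidéri, 2012) and UPGrad (Quinton and Rey, 2024). We take the term *non-conflicting* and the span condition from Quinton and Rey. Hu et al. (2026) use non-conflict as a general route to Pareto stationarity.

Sampling noise is known to bias such methods. Known remedies use growing batches (Liu and Vicente, 2021) or gradients averaged over time (Fernando et al., 2023; Hsieh et al., 2024). These works analyze particular rules. We know of no earlier lower bound that isolates the cost of avoiding conflict with the *sampled* gradients, and of no matching algorithm.

**Contributions:** We show that this cost appears in the exponent of the rate, and that the minimum degree determines it. We work with IID data, so our lower bounds also hold under any bound on heterogeneity.

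In summary:

1. We construct a memoryless non-conflicting method, *ProdCGA*, that converges at any fixed batch size with a dimension-free rate.
2. We prove a lower bound for non-conflicting methods with bounded span. For large $K$ it matches *ProdCGA* up to a universal constant on every connected graph.
3. We show that tuning the batch size cannot restore linear speedup for these methods.
4. We give a weaker lower bound for all non-conflicting methods, and an error floor for *CGA* on regular graphs with small step sizes.

These results do not contradict the conditional guarantee of Esfandiari et al. They show that its extra hypothesis cannot be dropped, even if the QP is replaced by any other non-conflicting rule with bounded span.

## 2 Non-Conflicting Cross-Gradient Aggregation

### 2.1 Problem Formulation

We consider $N\ge2$ agents on a connected undirected graph, which together minimize

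$$\mathcal F(\mathbf x)=\mathbb E_\zeta[F(\mathbf x;\zeta)],\qquad \mathbf x\in\mathbb R^d .$$

Let $\mathcal N_j$ consist of agent $j$ and its neighbors, and put

$$n_j=|\mathcal N_j|,\qquad n=\min_j n_j\ge2,\qquad \mathcal M=\{j:n_j=n\},\qquad M=|\mathcal M|.$$

At iteration $k$, agent $j$ holds a model $\mathbf x_k^j$. For each $l\in\mathcal N_j$ it receives a stochastic gradient $\mathbf g_k^{jl}$, evaluated at $\mathbf x_k^j$ on the data of agent $l$. It aggregates these into a direction $\tilde{\mathbf g}_k^j$ and applies the update law of *CGA*:

$$\mathbf v_{k+1}^j=\beta\mathbf v_k^j-\alpha\tilde{\mathbf g}_k^j,\qquad \mathbf x_{k+1}^j=\sum_l\pi_{jl}\mathbf x_k^l+\mathbf v_{k+1}^j,\qquad \mathbf x_0^j=\mathbf v_0^j=0. \tag{1}$$

A *method* consists of a step size $\alpha>0$, a momentum coefficient $\beta\in[0,1)$ and an aggregation rule, defined in every dimension. All three may depend on the graph, on $K$, and on the constants in Section 3. The rule may be randomized and may use the history of the whole network.

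**Definition 1.** A method is *non-conflicting* if $\langle\tilde{\mathbf g}_k^j,\mathbf g_k^{jl}\rangle\ge0$ for all $k$, all $j$ and all $l\in\mathcal N_j$.

**Definition 2.** A method has *bounded span* if, for all $k$ and $j$,

$$\tilde{\mathbf g}_k^j\in\operatorname{span}\{\mathbf g_k^{jl}:l\in\mathcal N_j\}\quad\text{and}\quad\|\tilde{\mathbf g}_k^j\|\le\max_{l\in\mathcal N_j}\|\mathbf g_k^{jl}\|.$$

Since $\alpha$ is arbitrary, the length condition only asks that the gain be finite. Any bounded step-size schedule, adaptive or not, can be absorbed into the rule.

*CGA* projects $\mathbf g^{jj}$ onto the cone $\{\mathbf z:\langle\mathbf z,\mathbf g^{jl}\rangle\ge0\ \text{for all neighbors } l\}$. Its output lies in the span and satisfies $\langle\tilde{\mathbf g},\mathbf g^{jj}\rangle=\|\tilde{\mathbf g}\|^2$, so both definitions hold. They also hold for the MGDA and UPGrad aggregators.

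### 2.2 The *ProdCGA* Algorithm

Write $t_+=\max\{t,0\}$, and let $c_n=\mathbb E[Z_+^{n+1}]$ for a standard normal variable $Z$. The *product aggregate* of $n$ vectors is

$$A(\mathbf g_1,\dots,\mathbf g_n)=\frac1{c_n}\,\mathbb E_{\mathbf z}\Big[\mathbf z\prod_{l=1}^n\langle\mathbf z,\mathbf g_l\rangle_+\Big], \tag{2}$$

where $\mathbf z$ is a standard Gaussian vector in $\mathbb R^d$. Only directions $\mathbf z$ that agree with every $\mathbf g_l$ receive weight, so $A$ conflicts with none of them.

The motivation is clearest for $d=1$. There $A=\pm\prod_l|g_l|$ if all $g_l$ have the sign $\pm$, and $A=0$ otherwise. For IID inputs,

$$\mathbb EA=(\mathbb E\,g_+)^n-(\mathbb E\,(-g)_+)^n.$$

This has the sign of $\mathbb Eg$, however skewed the noise is.

Products of gradients have been used before. Parascandolo et al. (2021) discuss coordinatewise geometric means and sign agreement. Navon et al. (2022) maximize $\prod_l\langle\mathbf z,\mathbf g_l\rangle$ over a ball. In (2) we integrate this product, which makes the expectation over the samples factorize.

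The aggregate is homogeneous of degree $n$, so we normalize it using a threshold $b>0$.

> **Algorithm 1: *ProdCGA***
>
> **Initialize:** $\mathbf x_0^j=0$ for all $j$; parameters $\alpha,b,K$.
>
> **For** $k=0,\dots,K-1$ and each agent $j$:
>
> 1. If $j\in\mathcal M$, compute $A=A\big((\mathbf g_k^{jl})_{l\in\mathcal N_j}\big)$ and set $\tilde{\mathbf g}_k^j=A/\max\{b,\|A\|^{1/n}\}^{n-1}$.
> 2. If $j\notin\mathcal M$, set $\tilde{\mathbf g}_k^j=0$.
> 3. Set $\mathbf x_{k+1}^j=\sum_l\pi_{jl}\mathbf x_k^l-\alpha\tilde{\mathbf g}_k^j$.

*ProdCGA* is non-conflicting and has bounded span (Lemma 2). It needs no communication beyond that of *CGA*. Gaussian integration by parts gives $A=\sum_lw_l\mathbf g_l$, where

$$w_l=c_n^{-1}\,\mathbb E\Big[\mathbf 1\{Y_l>0\}\prod_{i\ne l}(Y_i)_+\Big]$$

and $Y$ is a centered Gaussian vector whose covariance is the Gram matrix of the $\mathbf g_l$. The weights are therefore $n$-dimensional integrals. We assume that they are evaluated exactly.

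## 3 Convergence Analysis and Lower Bounds

**Assumption 1.** $\nabla\mathcal F$ is $L$-Lipschitz, and $\mathcal F(0)-\inf\mathcal F\le\Delta$.

**Assumption 2.** Each $\mathbf g_k^{jl}$ averages $\nabla F(\mathbf x_k^j;\zeta)$ over $B$ fresh independent samples from a common distribution. For every $\mathbf x$,

$$\mathbb E\nabla F(\mathbf x;\zeta)=\nabla\mathcal F(\mathbf x),\qquad\mathbb E\|\nabla F(\mathbf x;\zeta)-\nabla\mathcal F(\mathbf x)\|^2\le\sigma_1^2.$$

We write $\sigma^2=\sigma_1^2/B>0$ for the resulting bound on the mini-batch variance.

**Assumption 3.** The matrix $\Pi=(\pi_{jl})$ is nonnegative, symmetric, doubly stochastic and supported on the graph. It satisfies $\max\{|\lambda_2(\Pi)|,|\lambda_N(\Pi)|\}\le\sqrt\rho<1$. We write $\gamma=1-\sqrt\rho$.

Assumption 3 is in force throughout. An *instance* is a loss and a data distribution, in any dimension, satisfying Assumptions 1 and 2.

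### 3.1 Theoretical Results

Let $\bar{\mathbf x}_k$ be the average of the agents' models, and define

$$\mathcal E_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\mathcal F(\bar{\mathbf x}_k)\|^2,\qquad\mathcal R_K=\Big(\frac{\sigma^{2n}L\Delta}{MK}\Big)^{1/(n+1)}.$$

All proofs are in the Appendix. We begin by showing that the mean of the product aggregate is a preconditioned gradient.

**Lemma 1.** *Let $\mathbf g_1,\dots,\mathbf g_n$ be independent, with $\mathbb E\mathbf g_l=\mathbf u$ and $\mathbb E\|\mathbf g_l\|^2\le q^2$. Then $\mathbb E\|A\|^2\le q^{2n}$. Moreover, $\mathbb EA=W\mathbf u$ for a symmetric matrix $W$ satisfying*

$$0\preceq W\preceq nq^{n-1}I,\qquad\mathbf u^\top W\mathbf u\ge\|\mathbf u\|^{n+1}.$$

For $\mathbf u\ne0$ and variance at most $\sigma^2$, the lemma gives the signal-to-noise bound

$$\frac{\langle\mathbb EA,\mathbf u\rangle_+^2}{\|\mathbf u\|^2\,\mathbb E\|A\|^2}\ge\Big(\frac{\|\mathbf u\|^2}{\|\mathbf u\|^2+\sigma^2}\Big)^n. \tag{3}$$

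No non-conflicting aggregator guarantees a larger right-hand side. To see this, let each $\mathbf g_l$ equal $-\tau\mathbf u$ with probability $1-p$ and a positive multiple of $\mathbf u$ otherwise, with mean $\mathbf u$ and variance $\sigma^2$. A non-conflicting output has a positive inner product with $\mathbf u$ with probability at most $p^n$. By Cauchy–Schwarz, its ratio in (3) is at most $p^n$. As $\tau\downarrow0$, we have $p\to\|\mathbf u\|^2/(\|\mathbf u\|^2+\sigma^2)$.

The next two theorems carry these one-step bounds over to whole runs.

**Theorem 1.** *Suppose that $K$ is large enough that $\mathcal R_K\le(\gamma\sigma/(36N))^2$. Put $\lambda=\gamma^2M/(36N^2)$, and run ProdCGA with*

$$\alpha=\frac{\gamma^2}{36LN},\qquad b^{2n-2}=\frac{2^{n-1}\sigma^{2n}\lambda^2K}{ML\Delta}.$$

*Then $\mathcal E_K\le30\,\mathcal R_K$ on every instance.*

The theorem needs neither bounded gradients nor any assumption on $\tilde{\mathbf g}^j-\mathbf g^{jj}$. The spectral gap affects how large $K$ must be, but not the bound.

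**Theorem 2.** *There is a universal constant $C$ with the following property. Fix $K,B\ge1$ and a non-conflicting method with bounded span. Let $\varepsilon>0$ satisfy*

$$C\varepsilon^2\le L\Delta,\qquad K\min\Big\{1,\ \sum_{j=1}^N\Big(\frac{C\varepsilon^2}{\sigma^2}\Big)^{n_j}\Big\}\le\frac{L\Delta}{C\varepsilon^2}. \tag{4}$$

*Then there is an instance on which, with probability at least $1/2$, we have $\|\nabla\mathcal F\|\ge\varepsilon$ throughout the convex hull of $\{\mathbf x_k^j:j\le N,\ k\le K\}$.*

The proof builds on the zero-chains of Carmon et al. (2020) and their probabilistic version due to Arjevani et al. (2023). In the latter, one rare sample unlocks the next coordinate. We need progress to require a rare sample from *every* member of a neighborhood at once. For this, the common and rare samples must point in exactly opposite directions. The variance bound permits such noise only where the whole gradient is $\mathcal O(\varepsilon)$. We therefore build a chain whose next coordinate can be unlocked only at such points.

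**Corollary 1.** *Let $\mathcal E_K^*$ be the infimum, over non-conflicting methods with bounded span, of the supremum of $\mathcal E_K$ over instances. There is a universal constant $c>0$ such that:*

*(a) If $\mathcal R_K\le\min\{L\Delta,(\gamma\sigma/(36N))^2\}$, then*

$$c\Big(\frac{\sigma^{2n}L\Delta}{MK}\Big)^{1/(n+1)}\le\mathcal E_K^*\le30\Big(\frac{\sigma^{2n}L\Delta}{MK}\Big)^{1/(n+1)}.$$

*(b) For all $K$ and $B$,*

$$\mathcal E_K^*\ge c\min\Big\{L\Delta,\ \sqrt{\frac{\sigma_1^2L\Delta}{N^{1/n}BK}}\Big\}.$$

Formally setting $n=1$ and $M=N$ in part (a) gives the rate of decentralized SGD. Each further constraint adds one to the denominator of the exponent.

Part (b) covers the use of large batches. For large $K$, decentralized SGD has error $\mathcal O\big(\sqrt{\sigma_1^2L\Delta/(NBK)}\big)$. Part (b) replaces $N$ by $N^{1/n}$, even if $B$ is tuned to $K$. We do not claim that part (b) is tight.

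**Methods without bounded span.** The constraint alone already forces an exponent that depends on the degree.

**Theorem 3.** *Let $B=1$ and $K\ge1$. There is a one-dimensional instance with convex $\mathcal F$ on which every non-conflicting method satisfies*

$$\mathcal E_K\ge\min\Big\{L\Delta,\ \frac{\sigma^2}{8\big((2NK)^{1/n}-1\big)}\Big\}.$$

Thus, if every agent has at least two neighbors, no non-conflicting method has rate $\mathcal O(1/\sqrt{NK})$ under Assumptions 1–3. The bound also applies to the compressed variant *CompCGA* of Esfandiari et al., because scaled sign compression is exact when $d=1$.

**Analysis of the QP rule.** The projection itself does worse than the optimal rate.

**Theorem 4.** *Let $B=1$, and suppose that $n_j=n$ for all $j$. There are a universal constant $c>0$ and a two-dimensional instance with convex $\mathcal F$ with the following property. For each $\beta\in[0,1)$ there is $\alpha_0>0$ such that CGA with any $\alpha\le\alpha_0$ satisfies*

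$$\mathcal E_K\ge c\min\Big\{L\Delta,\ \frac{n\sigma^2}{\log n}\Big\}\qquad\text{for all }K\ge1.$$

This covers the step size $\alpha=\mathcal O(\sqrt{N/K})$ of Esfandiari et al. once $K$ is large. Like the counterexample to signSGD of Karimireddy et al. (2019), the instance uses skewed noise to reverse the mean step. A second noise coordinate makes the floor grow with $n$.

## 4 Results for Standard Topologies

Table 2 evaluates Corollary 1 on ring, bipartite and fully connected graphs, the three families used in the experiments of Esfandiari et al.

**Table 2.** Non-conflicting methods with bounded span, with $L=\Delta=1$. The rate column takes $\sigma=1$ and large $K$.

| Topology | $n$ | Optimal rate | Speedup at any batch size |
|---|---|---|---|
| Ring | $3$ | $(NK)^{-1/4}$ | $\mathcal O(N^{1/3})$ |
| Balanced complete bipartite | $N/2+1$ | $(NK)^{-2/(N+4)}$ | $\mathcal O(1)$ |
| Fully connected | $N$ | $(NK)^{-1/(N+1)}$ | $\mathcal O(1)$ |

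On a ring, reaching $\mathcal E_K\le\varepsilon^2$ for small $\varepsilon$ takes $\Theta(\varepsilon^{-8}/N)$ iterations, against $\mathcal O(\varepsilon^{-4}/N)$ for decentralized SGD. Raising the minimum degree makes the optimal exponent worse.

These are worst-case statements. Our instances have strongly skewed noise, and we make no claim about performance on particular data sets.

## 5 Conclusions

For IID data and large $K$, we have determined the optimal rate of non-conflicting cross-gradient aggregation with bounded span on every connected graph. A product aggregator attains this rate, whereas the QP projection can fail to converge.

Two questions remain open. Without the bounded-span condition, our bounds place the optimal exponent between $1/(n+1)$ and $1/n$. We also do not know whether the speedup $N^{1/n}$ in Corollary 1(b) can be attained.

## A Appendix

### A.1 Proof of Lemma 1

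For any $n+1$ vectors $\mathbf a_0,\dots,\mathbf a_n$, Hölder's inequality gives

$$\mathbb E_{\mathbf z}\prod_i\langle\mathbf z,\mathbf a_i\rangle_+\le c_n\prod_i\|\mathbf a_i\|,\qquad\mathbb E_{\mathbf z}\prod_i|\langle\mathbf z,\mathbf a_i\rangle|\le2c_n\prod_i\|\mathbf a_i\|. \tag{5}$$

We first record the deterministic properties of $A=A(\mathbf g_1,\dots,\mathbf g_n)$.

**Lemma 2.** *(i) The vector $A$ lies in the span of the $\mathbf g_l$, satisfies $\langle A,\mathbf g_l\rangle\ge0$ for all $l$, and has $\|A\|\le\prod_l\|\mathbf g_l\|$. Consequently ProdCGA is non-conflicting and has bounded span.*

*(ii) For every $\mathbf u$, with $r=\|\mathbf u\|$,*

$$\|A-r^{n-1}\mathbf u\|\le2\Big(\prod_l\big(r+\|\mathbf g_l-\mathbf u\|\big)-r^n\Big).$$

*Proof.* (i) The component of $\mathbf z$ orthogonal to the span is centered and independent of the product in (2). Hence $A$ lies in the span. The integrand defining $\langle A,\mathbf g_l\rangle$ is nonnegative. For a unit vector $\mathbf e$, the inequality $\langle\mathbf z,\mathbf e\rangle\le\langle\mathbf z,\mathbf e\rangle_+$ and (5) give $\langle A,\mathbf e\rangle\le\prod_l\|\mathbf g_l\|$. Finally, the direction used by *ProdCGA* is a nonnegative multiple of $A$ of length at most $\|A\|^{1/n}\le\max_l\|\mathbf g_l\|$.

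(ii) By the span property and the definition of $c_n$, we have $A(\mathbf u,\dots,\mathbf u)=r^{n-1}\mathbf u$. Since $t\mapsto t_+$ is 1-Lipschitz,

$$\Big|\prod_l\langle\mathbf z,\mathbf g_l\rangle_+-\langle\mathbf z,\mathbf u\rangle_+^n\Big|\le\sum_{\emptyset\ne I\subseteq[n]}|\langle\mathbf z,\mathbf u\rangle|^{n-|I|}\prod_{l\in I}|\langle\mathbf z,\mathbf g_l-\mathbf u\rangle|.$$

Multiply by $|\langle\mathbf z,\mathbf e\rangle|/c_n$, take expectations, and apply (5) to each term. ∎

*Proof of Lemma 1.* The second-moment bound follows from Lemma 2(i) and independence.

Let $m_l(\mathbf z)=\mathbb E_{\mathbf g_l}\langle\mathbf z,\mathbf g_l\rangle_+$. Then

$$m_l(\mathbf z)-m_l(-\mathbf z)=\langle\mathbf z,\mathbf u\rangle,\qquad m_l(\mathbf z)\ge\langle\mathbf z,\mathbf u\rangle_+.$$

Independence and the symmetry of $\mathbf z$ give

$$\mathbb EA=\frac1{2c_n}\mathbb E_{\mathbf z}\Big[\mathbf z\Big(\prod_lm_l(\mathbf z)-\prod_lm_l(-\mathbf z)\Big)\Big].$$

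The difference of products telescopes to $\langle\mathbf z,\mathbf u\rangle\,w(\mathbf z)$, where

$$w(\mathbf z)=\sum_{i=1}^n\ \prod_{l<i}m_l(\mathbf z)\prod_{l>i}m_l(-\mathbf z)\ge0.$$

Hence $\mathbb EA=W\mathbf u$ with $W=\frac1{2c_n}\mathbb E_{\mathbf z}[\mathbf z\mathbf z^\top w(\mathbf z)]\succeq0$.

Keep only the term $i=n$ when $\langle\mathbf z,\mathbf u\rangle\ge0$, and only the term $i=1$ otherwise. This shows $w(\mathbf z)\ge|\langle\mathbf z,\mathbf u\rangle|^{n-1}$, so

$$\mathbf u^\top W\mathbf u\ge\frac1{2c_n}\mathbb E|\langle\mathbf z,\mathbf u\rangle|^{n+1}=\|\mathbf u\|^{n+1}.$$

For a unit vector $\mathbf e$, independence and (5) give

$$\mathbf e^\top W\mathbf e\le\frac1{2c_n}\sum_i\mathbb E\Big[\langle\mathbf z,\mathbf e\rangle^2\prod_{l\ne i}|\langle\mathbf z,\mathbf g_l\rangle|\Big]\le nq^{n-1}.\qquad∎$$

### A.2 Proof of Theorem 1

The normalization in Algorithm 1 introduces a bias, which the next lemma controls. Define

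$$V=\frac{2^{n-1}\sigma^{2n}}{b^{2n-2}},\qquad\theta=\frac{4\sigma^2}{b^2},\qquad h(r)=r^2\min\{1,r/b\}^{n-1}.$$

**Lemma 3.** *Let $b\ge36n\sigma$. Let $\mathbf g_1,\dots,\mathbf g_n$ be independent, with mean $\mathbf u$ and variance at most $\sigma^2$. Let $\tilde{\mathbf g}$ be their normalized aggregate, and put $\mathbf y=\mathbb E\tilde{\mathbf g}$ and $r=\|\mathbf u\|$. Then there is $D\in[h(r),r^2]$ such that*

$$\langle\mathbf y,\mathbf u\rangle\ge\tfrac12D-\theta V,\qquad\|\mathbf y\|^2\le3D+\theta V,\qquad\mathbb E\|\tilde{\mathbf g}\|^2\le3D+V.$$

*Proof.* Write $\tilde{\mathbf g}=\nu(\|A\|)A$, where $\nu(a)=\max\{b,a^{1/n}\}^{1-n}$.

*Case 1: $r\ge9n\sigma$.* The function $\nu(a)$ is nonincreasing and $a\nu(a)$ is nondecreasing. Therefore

$$a\,|\nu(a)-\nu(a_0)|\le\nu(a_0)\,|a-a_0|\qquad\text{for all }a,a_0\ge0.$$

Take $a_0=r^n$ and $\mathbf y_0=\nu(r^n)r^{n-1}\mathbf u=\min\{1,r/b\}^{n-1}\mathbf u$. The triangle inequality gives

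$$\|\tilde{\mathbf g}-\mathbf y_0\|\le2\nu(r^n)\,\|A-r^{n-1}\mathbf u\|.$$

Expand the product in Lemma 2(ii), and use Minkowski's inequality and independence:

$$\big(\mathbb E\|A-r^{n-1}\mathbf u\|^2\big)^{1/2}\le2\big((r+\sigma)^n-r^n\big)\le2(e^{1/9}-1)r^n\le r^n/4.$$

Thus $(\mathbb E\|\tilde{\mathbf g}-\mathbf y_0\|^2)^{1/2}\le\|\mathbf y_0\|/2$. Let $D=h(r)=r\|\mathbf y_0\|\ge\|\mathbf y_0\|^2$. Then $\langle\mathbf y,\mathbf u\rangle\ge D/2$ and $\|\mathbf y\|^2\le\mathbb E\|\tilde{\mathbf g}\|^2\le9D/4$.

*Case 2: $r<9n\sigma$.* Put $q^2=r^2+\sigma^2$. Then $r\le b/4$ and $q\le b/2$, so $nq^{n-1}\le(2q)^{n-1}\le b^{n-1}$. Let $\mathbf y_0=b^{1-n}\mathbb EA$ and $D=\langle\mathbf y_0,\mathbf u\rangle$. By Lemma 1 we have $0\preceq b^{1-n}W\preceq I$, and hence

$$\|\mathbf y_0\|^2\le D\le r^2,\qquad D\ge r^{n+1}/b^{n-1}=h(r).$$

Let $S=q^{2n}/b^{2n-2}$. Since $q^{2n}\le2^{n-1}(\sigma^{2n}+r^{2n})$,

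$$\mathbb E\|\tilde{\mathbf g}\|^2\le S\le V+(2r/b)^{n-1}h(r)\le V+D.$$

This is the third inequality. The vectors $\tilde{\mathbf g}$ and $b^{1-n}A$ differ only when $\|A\|>b^n$, so

$$\|\mathbf y-\mathbf y_0\|\le b^{1-n}\,\mathbb E\big[\|A\|\,\mathbf 1\{\|A\|>b^n\}\big]\le S/b\le(V+D)/b.$$

It follows that $\langle\mathbf y,\mathbf u\rangle\ge D-D/4-rV/b$. If $r\le4\sigma^2/b$, then $rV/b\le\theta V$. Otherwise,

$$\frac{rV}b=\frac{2^{n-1}r\,(\sigma^2/b)^n}{b^{n-1}}\le2^{-n-1}h(r)\le\frac D8.$$

This proves the first inequality. For the second, use $V\le\sigma^2$ and $D\le b^2/16$:

$$\|\mathbf y\|^2\le2D+\frac{4V^2+4D^2}{b^2}\le2D+\theta V+\frac D4.\qquad∎$$

*Proof of Theorem 1.* Since $\lambda/M=(\gamma/(6N))^2$, the hypothesis on $K$ gives

$$\Big(\frac b\sigma\Big)^{2n-2}=2^{n-1}\Big(\frac\gamma{6N}\Big)^4\Big(\frac{\sigma^2}{\mathcal R_K}\Big)^{n+1}\ge\Big(\frac{36N}\gamma\Big)^{2n-2}.$$

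Thus $b\ge36N\sigma/\gamma\ge36n\sigma$, and Lemma 3 applies. The parameters satisfy

$$\theta\le\frac\lambda{9M},\qquad\lambda=\frac{L\alpha M}N\le\frac1{72},\qquad\frac{L^2\alpha^2}{\gamma^2}=\frac\lambda{36M},\qquad\frac{\lambda V}M=\frac{L\Delta}{\lambda K}. \tag{6}$$

For $j\in\mathcal M$, apply Lemma 3 conditionally on the past, with $\mathbf u_k^j=\nabla\mathcal F(\mathbf x_k^j)$. Call the resulting quantities $\mathbf y_k^j$ and $D_k^j$. Let $\bar D_k=\frac1M\sum_{j\in\mathcal M}D_k^j$, and define

$$\mathcal D=\frac1K\sum_{k<K}\mathbb E\bar D_k,\qquad\Xi=\frac1{KM}\sum_{k<K}\sum_{j=1}^N\mathbb E\|\mathbf x_k^j-\bar{\mathbf x}_k\|^2.$$

Both are finite, because the length bound in Definition 2 gives the iterates finite second moments.

*Consensus.* Let $\mathbf X_k$ and $\tilde{\mathbf G}_k$ have columns $\mathbf x_k^j$ and $\tilde{\mathbf g}_k^j$, and let $\mathbf Q=\mathbf 1\mathbf 1^\top/N$. Unrolling the update gives

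$$\|\mathbf X_k(I-\mathbf Q)\|_F\le\alpha\sum_{i<k}\rho^{(k-1-i)/2}\|\tilde{\mathbf G}_i\|_F.$$

Only the columns of $\tilde{\mathbf G}_i$ indexed by $\mathcal M$ can be nonzero. Young's convolution inequality, Lemma 3 and (6) therefore yield

$$L^2\Xi\le\frac{L^2\alpha^2}{\gamma^2}(3\mathcal D+V)=\frac\lambda{36M}(3\mathcal D+V). \tag{7}$$

*Descent.* The average satisfies $\bar{\mathbf x}_{k+1}=\bar{\mathbf x}_k-(\lambda/L)\mathbf d_k$, where $\mathbf d_k=\frac1M\sum_{j\in\mathcal M}\tilde{\mathbf g}_k^j$. The summands are conditionally independent, so

$$\mathbb E\big[\|\mathbf d_k\|^2\mid\text{past}\big]\le3\bar D_k+\theta V+\frac{3\bar D_k+V}M\le6\bar D_k+\theta V+\frac VM.$$

By smoothness, the inequality $st\le s^2/24+6t^2$, and Lemma 3,

$$\begin{aligned}\langle\nabla\mathcal F(\bar{\mathbf x}_k),\mathbf y_k^j\rangle&\ge\langle\mathbf u_k^j,\mathbf y_k^j\rangle-\tfrac1{24}\|\mathbf y_k^j\|^2-6L^2\|\mathbf x_k^j-\bar{\mathbf x}_k\|^2\\&\ge\tfrac38D_k^j-\tfrac{25}{24}\theta V-6L^2\|\mathbf x_k^j-\bar{\mathbf x}_k\|^2.\end{aligned}$$

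Insert both bounds into the smoothness inequality for $\mathcal F(\bar{\mathbf x}_{k+1})$. Take expectations, sum over $k$, and divide by $\lambda K/L$:

$$\frac38\mathcal D\le\frac{L\Delta}{\lambda K}+\frac{25}{24}\theta V+6L^2\Xi+\frac\lambda2\Big(6\mathcal D+\theta V+\frac VM\Big).$$

Now substitute (7). The coefficient of $\mathcal D$ on the right is at most $7\lambda/2<1/8$. By (6), the terms containing $V$ sum to at most $(\frac29+\frac16+\frac12)\lambda V/M\le\lambda V/M$. The first term equals $\lambda V/M$. Therefore

$$\mathcal D\le D_*:=8\lambda V/M.$$

*Conclusion.* Define $s>0$ by $s^{n+1}=D_*b^{n-1}$. Then

$$s^{2n+2}=2^{n+5}\sigma^{2n}\frac{\lambda^2V}{M^2}=2^{n+5}\,\mathcal R_K^{n+1}.$$

Since $n\ge2$, we get $s^2\le6\mathcal R_K\le b^2$. In particular $D_*\le s^2$, and (7) gives $L^2\Xi\le s^2/2$.

Considering $r\le s$ and $r>s$ separately shows that $r^2\le s^2+(b/s)^{n-1}h(r)$ for all $r\ge0$. Hence the average of $\mathbb E\|\mathbf u_k^j\|^2$ over $k<K$ and $j\in\mathcal M$ is at most $s^2+(b/s)^{n-1}D_*=2s^2$. Finally,

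$$\|\nabla\mathcal F(\bar{\mathbf x}_k)\|^2\le2\|\mathbf u_k^j\|^2+2L^2\|\mathbf x_k^j-\bar{\mathbf x}_k\|^2.$$

Averaging gives $\mathcal E_K\le4s^2+2L^2\Xi\le5s^2\le30\mathcal R_K$. ∎

### A.3 Proof of Theorem 2

We first construct the chain $f$, together with a function $\phi$ that will carry the noise.

**Lemma 4.** *There is a universal constant $C_0$ such that, for every $T\ge1$, there are functions $f,\phi:\mathbb R^T\to\mathbb R$ with the following properties.*

*(a) $\nabla f$ and $\nabla\phi$ are $C_0$-Lipschitz, $\|\nabla\phi\|\le C_0$, and $f(0)-\inf f\le C_0T$.*

*(b) If $|x_T|\le1$, then $\|\nabla f(\mathbf x)\|\ge1$.*

*(c) Let $t\le T$, and suppose that $|x_i|\le1$ for all $i\ge t$. Then $\partial_if(\mathbf x)=\partial_i\phi(\mathbf x)=0$ for all $i>t$. Moreover, either $\partial_tf(\mathbf x)=\partial_t\phi(\mathbf x)=0$, or $\nabla\phi(\mathbf x)=\nabla f(\mathbf x)$.*

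*Proof.* Let $J=[-1,1]\cup[5,\infty)$, and define

$$\psi(a)=\int_a^\infty\min\{1,\operatorname{dist}(a',J)\}\,da'.$$

This function has the following properties:

- It is nonnegative and nonincreasing, and $\psi'$ is 1-Lipschitz.
- On $[-1,1]$ we have $\psi=3$ and $\psi'=0$.
- On $(-\infty,-2]\cup[2,4]$ we have $\psi'=-1$.
- We have $\psi(a)>1/2$ for $a<4$, and $\psi(a)>1$ for $a<2$.
- We have $\psi'^2\le2\psi$ everywhere, with equality on $[4,\infty)$.

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Let $\omega(a)=\kappa(a+4)\chi(a/2)$, where the constant $\kappa\in(0,1/2]$ is small enough that $|\omega'|\le1/2$. Then $0\le\omega\le4$, and $\omega'=\kappa$ on $[-2,2]$. Define

$$S_t=\sum_{i<t}\psi(x_i),\qquad H_t=\chi(4S_t)\,\omega(x_t),\qquad P_t=\chi(2S_t)\,\chi(x_t)\,(S_t-H_t),$$

$$f=\sum_{t=1}^T\big(\psi(x_t)-H_t\big),\qquad\phi=\sum_{t=1}^TP_t.$$

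We prove the lemma with $\kappa$ in place of the lower bound $1$ in (b). Dividing $f$ and $\phi$ by $\kappa$ then gives the statement.

The function $H_t$ and its gradient vanish outside $U_t=\{S_t<1/2,\ |x_t|<4\}$. The sets $U_t$ are pairwise disjoint, because $x_t<4$ forces $S_{t'}>1/2$ for all $t'>t$. Likewise, $P_t$ and its gradient vanish outside $U_t'=\{S_t<1,\ |x_t|<2\}$, and the sets $U_t'$ are pairwise disjoint.

(a) Each of $H_t$ and $P_t$ is a fixed smooth function of $(S_t,x_t)$, supported in $[0,1]\times[-4,4]$. Also, $\nabla S_t$ is 1-Lipschitz and $\|\nabla S_t\|^2\le2S_t$. By the chain rule, $\nabla H_t$ and $\nabla P_t$ are bounded and Lipschitz with universal constants. At any pair of points, at most two indices contribute to $\sum_t\nabla H_t$, and at most two contribute to $\sum_t\nabla P_t$. These sums are therefore bounded and Lipschitz with universal constants too. Finally, $f\ge-4$ and $f(0)\le3T$.

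(b) Let $t$ be the first index with $x_t<4$. Then $\mathbf x\notin U_{t'}$ for all $t'\ne t$. For $i<t$,

$$\partial_if=\psi'(x_i)\big(1-4\chi'(4S_t)\,\omega(x_t)\big).$$

The second factor is at least $1$, and $\psi'(x_i)^2=2\psi(x_i)$ because $x_i\ge4$. Hence $\|\nabla f\|^2\ge2S_t$, which suffices if $S_t\ge1/4$.

If $S_t<1/4$, then $\partial_tf=\psi'(x_t)-\omega'(x_t)$. This is at most $-\kappa$ when $|x_t|\le2$, and at most $-1/2$ for every other $x_t<4$.

(c) We have $\psi'(x_i)=0$ for $i\ge t$. For $t'>t$ we have $S_{t'}\ge3$, so $\nabla H_{t'}=\nabla P_{t'}=0$. For $t'\le t$, the functions $H_{t'}$ and $P_{t'}$ depend only on $x_1,\dots,x_{t'}$. This proves the first assertion.

If $S_t\ge1/2$, then $\nabla H_t=0$. Since also $\chi'(x_t)=0$, we get $\partial_tf=\partial_t\phi=0$.

If $S_t<1/2$, then $\mathbf x\in U_t\cap U_t'$. The factors $\chi(2S_t)$ and $\chi(x_t)$ equal $1$ and have zero gradient. Hence $\nabla\phi=\nabla S_t-\nabla H_t=\nabla f$. ∎

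*Proof of Theorem 2.* Set $C=4C_0^2$ and

$$s=\frac{C_0\varepsilon}L,\qquad T=\Big\lfloor\frac{L\Delta}{C_0^2\varepsilon^2}\Big\rfloor,\qquad\tau=\min\Big\{\frac1B,\frac{1-\beta}{\alpha LK}\Big\},\qquad p_1=\frac{C\varepsilon^2}{C\varepsilon^2+\sigma_1^2}.$$

By (4), $T\ge2L\Delta/(C\varepsilon^2)\ge2$.

*The instance.* Let $\zeta=-\tau$ with probability $1-p_1$, and let $\zeta=-\tau+(1+\tau)/p_1$ otherwise. Then $\mathbb E\zeta=1$ and $\operatorname{Var}\zeta\le4(1-p_1)/p_1$. Define

$$F(\mathbf x;\zeta)=\varepsilon s\,\big[f(\mathbf x/s)+(\zeta-1)\phi(\mathbf x/s)\big].$$

The objective $\mathcal F(\mathbf x)=\varepsilon s f(\mathbf x/s)$ has an $L$-Lipschitz gradient, and its initial gap is at most $\varepsilon sC_0T\le\Delta$. The variance of a sample gradient is at most $C_0^2\varepsilon^2\operatorname{Var}\zeta\le\sigma_1^2$. Thus Assumptions 1 and 2 hold.

Let $\bar\zeta$ be the mean of $\zeta$ over a mini-batch. Either $\bar\zeta=-\tau$, or $\bar\zeta\ge-\tau+(1+\tau)/B>0$. The second event has probability at most $Bp_1\le C\varepsilon^2/\sigma^2$.

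Call an iteration *lucky* if some agent $j$ has $\bar\zeta>0$ in all $n_j$ of its mini-batches. Let $m_k$ count the lucky iterations among $0,\dots,k-1$. By a union bound and (4), $\mathbb Em_K\le T/2$. Markov's inequality gives

$$\Pr(m_K<T)\ge1/2. \tag{8}$$

*The invariant.* We claim that, for every $k\le K$,

$$|(\tilde{\mathbf g}_{k'}^j)_i|\le\tau C_0\varepsilon\qquad\text{for all }j,\ k'<k,\ i>m_k. \tag{9}$$

By (1), this implies $|(\mathbf v_{k'}^j)_i|\le\alpha\tau C_0\varepsilon/(1-\beta)$ for $k'\le k$ and $i>m_k$. Since mixing takes convex combinations, it also implies

$$|(\mathbf x_{k'}^j)_i|\le\frac{K\alpha\tau C_0\varepsilon}{1-\beta}\le s\qquad\text{for all }j,\ k'\le k,\ i>m_k. \tag{10}$$

We prove (9) by induction. It is vacuous for $k=0$. Assume it for some $k<K$, and put $t=m_k+1$. If $t>T$ there is nothing to prove. Otherwise, by (10), Lemma 4(c) applies at every point $\mathbf x_k^j/s$. All received gradients vanish in the coordinates $i>t$. By the span condition, so does $\tilde{\mathbf g}_k^j$. This completes the step if iteration $k$ is lucky.

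If iteration $k$ is not lucky, we must also bound coordinate $t$ for each agent $j$. Under the first alternative of Lemma 4(c), that coordinate vanishes in all received gradients, and hence in $\tilde{\mathbf g}_k^j$.

Under the second alternative, the received gradients are $\bar\zeta_l\mathbf u$, where $\mathbf u=\nabla\mathcal F(\mathbf x_k^j)$ and $\|\mathbf u\|\le C_0\varepsilon$. At least one $\bar\zeta_l$ equals $-\tau$. There are two cases.

- If some other $\bar\zeta_l$ is positive, non-conflict forces $\langle\tilde{\mathbf g}_k^j,\mathbf u\rangle=0$. Since $\tilde{\mathbf g}_k^j$ is a multiple of $\mathbf u$, it is zero.
- If all $\bar\zeta_l$ equal $-\tau$, the length condition gives $\|\tilde{\mathbf g}_k^j\|\le\tau C_0\varepsilon$.

This proves (9).

On the event in (8), inequality (10) gives $|x_T|\le s$ at all iterates, and hence on their convex hull. Lemma 4(b) then gives $\|\nabla\mathcal F\|\ge\varepsilon$ there. ∎

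The proof uses independence between mini-batches only within those received by one agent. It therefore also applies when each agent reuses a single mini-batch for all its neighbors.

### A.4 Proof of Corollary 1

Whenever (4) holds, Theorem 2 gives $\mathcal E_K^*\ge\varepsilon^2/2$. Write $p=C\varepsilon^2/\sigma^2$.

(a) The upper bound is Theorem 1. For the lower bound, take $C\varepsilon^2=\mathcal R_K/2\le L\Delta$. Then $p\le1/N$, so

$$K\sum_jp^{n_j}\le K(Mp^n+Np^{n+1})\le2KMp^n=2^{1-n}\frac{L\Delta}{\mathcal R_K}\le\frac{L\Delta}{C\varepsilon^2}.$$

Thus (4) holds.

(b) We have $\min\{1,\sum_jp^{n_j}\}\le N^{1/n}p$. This is immediate for $p\ge1$. For $p<1$, it follows from $\sum_jp^{n_j}\le Np^n$ and $\min\{1,a\}\le a^{1/n}$. Hence (4) holds with

$$C\varepsilon^2=\min\Big\{L\Delta,\ \sqrt{\frac{\sigma^2L\Delta}{N^{1/n}K}}\Big\}.$$

Substituting $\sigma^2=\sigma_1^2/B$ finishes the proof. ∎

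### A.5 Proof of Theorem 3

Set

$$p=(2NK)^{-1/n},\qquad\varepsilon^2=\min\Big\{2L\Delta,\ \frac{\sigma^2}{4(1/p-1)}\Big\}.$$

Define $\mathcal F$ by $\mathcal F'(x)=-\min\{\varepsilon,(\varepsilon-Lx)_+\}$. It is convex, its derivative is $L$-Lipschitz, and its initial gap is $\varepsilon^2/(2L)\le\Delta$.

Let $F(x;\zeta)=\zeta\mathcal F(x)$, where $\zeta=-1$ with probability $1-p$ and $\zeta=2/p-1$ otherwise. Then $\mathbb E\zeta=1$ and $\operatorname{Var}\zeta=4(1/p-1)$, so Assumption 2 holds.

With probability at least $1-NKp^n=1/2$, every agent receives a sample with $\zeta=-1$ in each of the $K$ iterations. On this event, $x_k^j\le0$ implies that one of the received gradients equals $+\varepsilon$. Non-conflict then forces $\tilde g_k^j\ge0$. By induction on (1), all $v_k^j$ and $x_k^j$ remain nonpositive.

Hence $|\mathcal F'(\bar x_k)|=\varepsilon$ for all $k\le K$ on this event, and $\mathcal E_K\ge\varepsilon^2/2$. ∎

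### A.6 Proof of Theorem 4

*The instance.* Let $p=(48n^3)^{-1/(n-1)}$ and $a=2/p-1$. Define a random vector

$$\zeta=(\zeta_1,\zeta_2)=\begin{cases}(-1,0)&\text{with probability }1-p,\\ a\,\big(1,\tfrac1{2n-1}\big)&\text{with probability }p\,\big(1-\tfrac1{2n}\big),\\ a\,(1,-1)&\text{with probability }\tfrac p{2n}.\end{cases}$$

Its mean is $(1,0)$. The quantity $\log(1/p)=\log(48n^3)/(n-1)$ is bounded and is $\mathcal O(\log n/n)$. Hence the variance of $\zeta$ satisfies

$$4\Big(\frac1p-1\Big)+\frac{pa^2}{2n-1}\le\frac{C_1\log n}n$$

for a universal constant $C_1$. Set $\varepsilon^2=\min\{2L\Delta/3,\ n\sigma^2/(C_1\log n)\}$. Let $\ell'(t)=-\min\{\varepsilon,(2\varepsilon-Lt)_+\}$, and define

$$F(\mathbf x;\zeta)=\zeta_1\ell(x_1)-\varepsilon\zeta_2x_2.$$

The objective $\mathcal F(\mathbf x)=\ell(x_1)$ is convex, with initial gap $3\varepsilon^2/(2L)\le\Delta$. Assumptions 1 and 2 hold.

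In the region $x_1\le\varepsilon/L$, sample gradients equal $-\varepsilon\zeta$. There the QP returns $-\varepsilon\mathbf z$, where $\mathbf z$ is the QP output for $n$ independent copies of $\zeta$.

*The mean step goes uphill.* We bound $\mathbb Ez_1$ using three observations.

- With probability $p^n$, no copy equals $(-1,0)$. In that case $z_1\le\|\mathbf z\|\le\sqrt2\,a\le3/p$.
- If some copy equals $(-1,0)$, non-conflict gives $z_1\le0$.
- With probability at least $(1-p)/2$, the agent's own copy is $(-1,0)$ and no other copy is $a(1,-1)$. Then $\mathbf z$ is either $(-1,0)$ or its projection onto the line orthogonal to $(1,\frac1{2n-1})$. In both cases $z_1\le-1/(1+(2n-1)^2)\le-1/(4n^2)$.

Bernoulli's inequality gives $1-p\ge(1-p^{n-1})/(n-1)\ge1/n$. Therefore

$$\mathbb Ez_1\le3p^{n-1}-\frac1{8n^3}=-\frac1{16n^3}<0.$$

*The iterates stay in the linear region.* Consider the auxiliary run in which every sample gradient equals $-\varepsilon\zeta$. Its first coordinates have the form $\alpha\varepsilon\,y_k^j$, where the process $y_k^j$ does not depend on $\alpha$.

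Let $\Sigma_k$ be the sum, over the first $k$ iterations, of the network average of $z_1$. This is a random walk with bounded increments and negative mean, so $\sup_{k\ge0}\Sigma_k<\infty$ almost surely. By (1), the average $\bar y_k$ satisfies $\bar y_k=\beta\bar y_{k-1}+\Sigma_k$. Hence

$$\bar y_k\le\frac{\sup_{m\ge0}\Sigma_m}{1-\beta}.$$

Since $|z_1|\le3/p$, Assumption 3 gives $|y_k^j-\bar y_k|\le3\sqrt N/(p(1-\beta)\gamma)$. Thus $Y=\sup_{k,j}y_k^j$ is finite almost surely.

Choose $\alpha_0>0$ with $\Pr(\alpha_0Y\le1/L)\ge1/2$. On that event, for every $\alpha\le\alpha_0$, the auxiliary run stays in the region $x_1\le\varepsilon/L$ and so coincides with the true run. Then $\|\nabla\mathcal F(\bar{\mathbf x}_k)\|=\varepsilon$ for all $k$. It follows that $\mathcal E_K\ge\varepsilon^2/2$ for all $K$. ∎
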